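# Tight Regret for Multi-Task Linear Bandits with Adaptive Action Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

When many bandit tasks share a low-dimensional representation, one hopes that each task eventually becomes as easy as if the representation were known. For $M$ concurrent linear bandits with dimension $d$, shared rank $k$, horizon $T$ and adversarial action sets, the known upper and lower regret bounds differ by a factor of up to $\sqrt{d/k}$. Hu et al. (2021) conjectured that the upper bound is tight. We prove this conjecture for every $k\ge2$, using action sets that depend on past observations and make the entire interaction independent of the shared subspace. We also sharpen the upper bound. For $2\le k\le\min\{d,M\}$ and $T\ge d^3$, the minimax regret is, up to absolute constants,
$$\big(M\sqrt{dk}+d\sqrt{kM}\big)\sqrt{T\ln T}.$$

## 1 Introduction

Linear bandits are expensive to learn in high dimension. A single task costs regret of order $d\sqrt T$, up to logarithmic factors (Dani et al., 2008; Abbasi-Yadkori et al., 2011). Multi-task learning tries to reduce this cost by assuming that the parameters of $M$ tasks lie in a common subspace of dimension $k\ll d$. A learner that knew the subspace would pay about $k\sqrt T$ per task.

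With well-behaved action sets, the subspace can be learned at a cost that is negligible for large $M$. Yang et al. (2021) showed this for a fixed ellipsoid and diverse tasks, and Yang et al. (2022) gave a sharper bound for the unit ball. Cella et al. (2023) treated stochastic action sets. Duong et al. (2024, 2026) studied tasks that arrive one after another on a fixed ellipsoid, without assuming diversity.

For adversarial action sets, the closest work is that of Hu et al. (2021). They proved the bounds
$$\tilde O\big(M\sqrt{dkT}+d\sqrt{kMT}\big)\qquad\text{and}\qquad\Omega\big(Mk\sqrt T+d\sqrt{kMT}\big).$$
These agree when $M\le d$. For large $M$, they leave open whether the ambient dimension ever disappears from the regret per task. In their Section 4.4, Hu et al. conjecture that the upper bound is tight.

A lower bound of order $\sqrt{dkT}$ is known for one task with a $k$-sparse parameter (Lattimore and Szepesvári, 2020, Chapter 24). However, it cannot simply be multiplied by $M$. If each task gives even slight evidence about the common support, then many tasks reveal it.

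In this paper, we construct tasks that give no such evidence. For every candidate subspace, the environment computes the posterior mean of the task parameter, and it offers only actions orthogonal to all of these means. The rewards are then fair coin flips under every candidate. The learner must spread its exploration over all candidates, however many tasks it faces. We complement this construction with an algorithm that matches the resulting bound, including its logarithmic factor.

Our lower bounds require $k\ge2$, and they use action sets that react to past rewards, which the upper bound of Hu et al. allows. They make no claim about $k=1$ or about action sets fixed in advance. Our algorithm, like theirs, is not computationally efficient.

## 2 Background

### 2.1 Multi-Task Linear Bandits

The unknown parameters $\theta_1,\dots,\theta_M$ lie in the Euclidean unit ball of $\mathbb R^d$ and span a subspace of dimension at most $k\le d$. Each round $t=1,\dots,T$ has three steps.

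1. For every task $i$, the environment reveals a nonempty compact subset $\mathcal A_{t,i}$ of the unit ball. This set may depend on the history $H_t$ of actions and rewards before round $t$.
2. The learner chooses $x_{t,i}\in\mathcal A_{t,i}$ for all $i$.
3. The learner observes all the rewards $y_{t,i}=\langle\theta_i,x_{t,i}\rangle+\xi_{t,i}$.

Given the parameters, the past and the current actions, the noises $\xi_{t,1},\dots,\xi_{t,M}$ are independent, centered and 1-sub-Gaussian. The regret is
$$\mathrm{Reg}=\sum_{t=1}^T\sum_{i=1}^M\mathrm{reg}_{t,i},\qquad \mathrm{reg}_{t,i}=\max_{x\in\mathcal A_{t,i}}\langle\theta_i,x-x_{t,i}\rangle .$$
The minimax regret $\mathfrak R^\star$ is the infimum over learners of the supremum over instances of $\mathbb E\,\mathrm{Reg}$. For a positive semidefinite matrix $D$, we write $\|v\|_D=\sqrt{v^\top Dv}$.

### 2.2 Priors & Fisher Information

To bound $\mathfrak R^\star$ from below, we draw the parameters from a prior. It then suffices to consider deterministic learners, and we do so in all lower-bound arguments.

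We use two reward laws with mean $\mu$. The *binary* law is $f(y\mid\mu)=(1+y\mu)/2$ for $y\in\{-1,1\}$. Its noise is 1-sub-Gaussian by Hoeffding's lemma. The *Gaussian* law is $\mathcal N(\mu,1)$, whose density we also denote by $f(y\mid\mu)$.

The Fisher information of a $C^1$ density $p$ is $I(p)=\int_{p>0}\|\nabla p\|^2/p$. Our prior is the one customary for the van Trees inequality (Gill and Levit, 1995):
$$\rho_{m,\alpha}(w)=\prod_{\ell=1}^m\frac1\alpha\cos^2\!\Big(\frac{\pi w_\ell}{2\alpha}\Big),\qquad w\in[-\alpha,\alpha]^m .$$
Extended by zero, it is $C^1$ on $\mathbb R^m$, and direct integration gives $I(\rho_{m,\alpha})=m\pi^2/\alpha^2$. With binary rewards we always take $\alpha=1/(2\sqrt m)$, so that $\|w\|\le1/2$.

## 3 Hiding a Shared Representation

We define two environments, one for each term of the regret. Both use radii $r_1,\dots,r_T\in(0,1]$, chosen in Section 5.3.

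**Environment A (hidden block).** Let $n=\lfloor d/k\rfloor\ge d/(2k)$. Divide the first $nk$ coordinates into $n$ blocks of size $k$, and write $x^{(j)}\in\mathbb R^k$ for block $j$ of a vector $x$. Draw $J$ uniformly from $\{1,\dots,n\}$ and draw $w_1,\dots,w_M$ from $\rho_{k,\alpha}$, all independently. The parameter $\theta_i$ equals $w_i$ on block $J$ and zero elsewhere.

For every task $i$ and every block $j$, define the density
$$p^j_{t,i}(w)\ \propto\ \rho_{k,\alpha}(w)\prod_{s<t}f\big(y_{s,i}\mid\langle x^{(j)}_{s,i},w\rangle\big),$$
and let $\bar w^j_{t,i}$ be its mean. The action set is
$$\mathcal A_{t,i}=\big\{x:\ \|x\|\le r_t,\ \ \langle x^{(j)},\bar w^j_{t,i}\rangle=0\ \text{ for all } j\big\}.\tag{1}$$
This rule uses only the observed history of task $i$. It does not consult $J$ or the parameters, and it may be announced to the learner.

For example, when $k=2$, each block is a plane in which the learner may play along the line perpendicular to the current estimate. Each observation moves the estimate, and the line turns with it.

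**Environment B (repeated tasks).** Suppose that $k\le M$. Divide the tasks into $k$ groups, each of size at most $2M/k$. All tasks in group $g$ have the same parameter $w_g$, and these $k$ vectors are drawn independently from $\rho_{d,\alpha}$. Define
$$p_{t,g}(w)\ \propto\ \rho_{d,\alpha}(w)\prod_{s<t}\prod_{i\in g}f\big(y_{s,i}\mid\langle x_{s,i},w\rangle\big).$$
Each task in group $g$ is offered all vectors of norm at most $r_t$ that are orthogonal to the mean of $p_{t,g}$.

In both environments, the parameters span at most $k$ dimensions.

## 4 Online Learning Method

Our learner follows the reduction from bandits to online regression of Foster and Rakhlin (2020). The additional difficulty is that $M$ actions are committed before any of their rewards is seen, so a poor representation can harm all tasks at once. We handle this by updating the representation slowly and combining predictions through a median. Set
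$$L=\ln(3T),\qquad \eta=\frac{d}{4(M+d)},\qquad \gamma=\frac1{10}\sqrt{\frac{dMT}{(M+d)kL}} .$$

### 4.1 Estimating the Parameters

Let $\mathcal B$ be a $(1/T)$-net, in operator norm, of the $d\times k$ matrices with operator norm at most one. Let $\mathcal W$ be a $(1/T)$-net of the unit ball of $\mathbb R^k$. By the usual volume argument, we can choose the nets inside these sets, with $\ln|\mathcal B|\le dkL$ and $\ln|\mathcal W|\le kL$.

As in Alquier et al. (2017), we run a within-task learner for each representation and place exponential weights on the representations. For $B\in\mathcal B$ and $w\in\mathcal W$, define the distributions and predictions
$$v^B_{t,i}(w)\propto\exp\Big(-\tfrac14\sum_{s<t}\big(y_{s,i}-\langle Bw,x_{s,i}\rangle\big)^2\Big),\qquad \theta^B_{t,i}=\sum_{w}v^B_{t,i}(w)\,Bw,\tag{2}$$
$$q_t(B)\propto\exp\Big(-\eta\sum_{s<t}\sum_{i=1}^M\big(y_{s,i}-\langle\theta^B_{s,i},x_{s,i}\rangle\big)^2\Big).\tag{3}$$

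### 4.2 Selecting the Actions

Let $\mathcal A'_{t,i}\subseteq\mathcal A_{t,i}$ be a finite $(1/T)$-net. For a distribution $\nu$ on this net, write $\bar x_\nu=\mathbb E_\nu x$ and $D_\nu=\mathbb E_\nu xx^\top$. We choose a pair $(\nu,\hat\theta)$ satisfying
$$\nu\in\arg\max_{\nu'}\ \langle\hat\theta,\bar x_{\nu'}\rangle+\gamma^{-1}\ln\det\big(D_{\nu'}+\gamma^{-2}I_d\big),\tag{4}$$
$$\hat\theta\in\arg\min_{\|u\|\le1}\ \mathbb E_{B\sim q_t}\big\|\theta^B_{t,i}-u\big\|_{D_\nu}.\tag{5}$$
Rule (4) is the log-determinant barrier of Foster et al. (2020). Rule (5) is a geometric median, a standard way to combine unreliable estimates (Minsker, 2015).

Both objectives are jointly continuous on compact convex domains. The first is concave in $\nu'$ and the second is convex in $u$. Kakutani's fixed-point theorem therefore gives such a pair. We denote its distribution by $\nu_{t,i}$ and write $D_{t,i}=D_{\nu_{t,i}}$.

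> **Algorithm 1: Multi-Task Learning with Median Predictions**
>
> For $t=1,\dots,T$:
> 1. Compute the predictions (2) and the weights (3).
> 2. For each task $i$, observe $\mathcal A_{t,i}$ and solve (4)–(5).
> 3. Draw $x_{t,i}\sim\nu_{t,i}$ independently across tasks, and observe the rewards.

## 5 Theoretical Guarantees

Our first theorem establishes the conjectured lower bound, with an additional logarithmic factor.

**Theorem 1 (Lower Bounds).** *Let $2\le k\le d$ and $M,T\ge1$.*

*(a) For every such choice of parameters,*
$$\mathfrak R^\star\ \ge\ \frac{M}{52}\sqrt{dkT\,\ln\Big(1+\frac{2T}{dk}\Big)} .$$

*(b) If $k\le M$, then*
$$\mathfrak R^\star\ \ge\ \frac{d}{52}\sqrt{kMT\,\ln\Big(1+\frac{2MT}{kd^2}\Big)} .$$

*(c) If $T\ge Md^2k^2$, then every learner has expected regret at least $M\sqrt{dkT}/22$ on some instance with independent $\mathcal N(0,1)$ noise.*

**Theorem 2 (Upper Bound).** *For $1\le k\le d$ and $M,T\ge1$, on every instance, Algorithm 1 satisfies*
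$$\mathbb E\,\mathrm{Reg}\ \le\ 83\sqrt{dk\,M(M+d)\,T\ln(3T)} .$$

**Corollary 3 (Minimax Regret).** *If $2\le k\le\min\{d,M\}$ and $T\ge d^3$, then*
$$\mathfrak R^\star=\Theta\Big(\big(M\sqrt{dk}+d\sqrt{kM}\big)\sqrt{T\ln T}\Big).$$

The corollary follows because $T/d^2\ge T^{1/3}$, so both logarithms in Theorem 1 are at least $\frac13\ln T$.

For arbitrary horizons, part (a) gives $\mathfrak R^\star\ge\frac1{52}\min\{MT,M\sqrt{dkT}\}$. Since regret never exceeds $2MT$, this is tight up to a factor $O(\sqrt{\ln(3T)})$ throughout the previously open regime $M>d$.

**Proof Roadmap:** We first show that the learner's expected reward is zero in both environments (Section 5.1). We then show that the best action earns a reward proportional to the posterior uncertainty, which shrinks slowly (Section 5.2). These facts give Theorem 1 (Section 5.3). Sections 5.4 and 5.5 prove Theorem 2. All lemmas are proved in Appendix A.

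### 5.1 Bounding the Learner's Reward

**Lemma 1.** *(i) In Environment A, given $H_t$ and $J=j$, the vectors $w_i$ are independent with densities $p^j_{t,i}$. In Environment B, given $H_t$, the vectors $w_g$ are independent with densities $p_{t,g}$.*

*(ii) In both environments, $\mathbb E\langle\theta_i,x_{t,i}\rangle=0$ for all $t$ and $i$.*

*(iii) In Environment A with binary rewards, the full history $H_{T+1}$ is independent of $J$. Consequently, $\mathbb E\|x^{(J)}_{t,i}\|^2\le r_t^2/n$.*

Part (iii) holds for every $M$. It says that no procedure can identify the shared subspace better than a uniform guess.

### 5.2 Bounding the Optimal Reward

The next lemma is a first-moment version of the Cramér–Rao bound. It holds for each posterior separately, so we may apply it to a projection that depends on the history.

**Lemma 2.** *Let $p$ be a compactly supported $C^1$ density on $\mathbb R^m$, where $m\ge2$. For every orthogonal projection $P$ of rank at least $m-1$,*
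$$\mathbb E_{w\sim p}\|Pw\|\ \ge\ \frac{m-1}{2\sqrt{I(p)}} .$$

**Lemma 3.** *Let $\kappa=4/3$ for binary rewards and $\kappa=1$ for Gaussian rewards. In Environments A and B, respectively,*
$$\mathbb E\,I(p^J_{t,i})\le\frac{k\pi^2}{\alpha^2}+\kappa\sum_{s<t}\mathbb E\|x^{(J)}_{s,i}\|^2,\qquad \mathbb E\,I(p_{t,g})\le\frac{d\pi^2}{\alpha^2}+\kappa\sum_{s<t}\sum_{i\in g}\mathbb E\|x_{s,i}\|^2 .$$

### 5.3 Completing the Proof of the Lower Bounds

Fix $t$ and $i$. In Environment A, put $(m,w,p)=(k,w_i,p^J_{t,i})$. In Environment B, put $(m,w,p)=(d,w_g,p_{t,g})$, where $i\in g$.

Let $P$ project onto the orthogonal complement of the mean of $p$. The best available action has mean reward $r_t\|Pw\|$. By Lemma 1, $p$ is the conditional density of $w$ and the learner's expected reward is zero. Lemma 2, Jensen's inequality and $m-1\ge m/2$ give
$$\mathbb E\,\mathrm{reg}_{t,i}=r_t\,\mathbb E\|Pw\|\ \ge\ \frac{r_t\,m}{4\sqrt{\mathbb E\,I(p)}} .\tag{6}$$

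**Parts (a) and (b).** Use binary rewards. Lemmas 1 and 3 give
$$\mathbb E\,I(p)\le4\pi^2m^2+\tfrac43\,a\sum_{s<t}r_s^2,$$
where $a=2k/d$ in Environment A and $a=2M/k$ in Environment B.

We let the radii grow geometrically. Growing action norms were used by Li et al. (2019) to obtain a logarithmic factor for a single task. Define $\Lambda>0$ and $r_t$ by
$$\Lambda e^{\Lambda}=aT/m^2,\qquad r_t^2=e^{-\Lambda(T-t)/T}.$$
Then
$$\sum_{s<t}r_s^2\le\frac{r_t^2}{e^{\Lambda/T}-1}\le\frac{r_t^2T}{\Lambda},\qquad m^2=\frac{aT}{\Lambda}e^{-\Lambda}\le\frac{r_t^2\,aT}{\Lambda}.$$
Since $4\pi^2+4/3<41$, we obtain $\mathbb E\,I(p)\le41r_t^2aT/\Lambda$. Moreover, $1+\Lambda e^\Lambda\le e^{2\Lambda}$, so $\Lambda\ge\frac12\ln(1+aT/m^2)$. Summing (6) over $t$ and $i$ yields
$$\mathbb E\,\mathrm{Reg}\ \ge\ \frac{Mm}{4\sqrt{82}}\sqrt{\frac Ta\ln\Big(1+\frac{aT}{m^2}\Big)} .$$
Substituting the two values of $(m,a)$ and using $4\sqrt{164}<52$ proves (a) and (b).

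**Part (c).** Use Environment A with Gaussian rewards, $r_t=1$ and $\alpha^2=d/(2T)$. Then $\|\theta_i\|^2\le k\alpha^2\le1$. The reward variances now carry some information about $J$, which we must control.

Let $\mathbb P_j$ be the law of the full history given $J=j$. Let $\mathbb P_0$ be its law when all parameters are zero and the action sets still follow (1). Define
$$N_j=\frac1{MT}\sum_{t,i}\|x^{(j)}_{t,i}\|^2,\qquad\text{so that }\sum_jN_j\le1 .$$

Under $\mathbb P_j$ and given $H_t$, the rewards of round $t$ are independent by Lemma 1(i). The law of $y_{t,i}$ is a mixture of the laws $\mathcal N(\mu,1)$, where $\mu=\langle x^{(j)}_{t,i},w\rangle$ and $w\sim p^j_{t,i}$. By (1), $\mathbb E\mu=0$. Also, $\mu^2\le k\alpha^2\|x^{(j)}_{t,i}\|^2\le1$.

Let $\mu'$ be an independent copy of $\mu$. Since $e^z\le1+z+z^2$ for $|z|\le1$, the $\chi^2$-divergence of this mixture from $\mathcal N(0,1)$ is
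$$\mathbb E\,e^{\mu\mu'}-1\le(\mathbb E\mu^2)^2\le k^2\alpha^4\|x^{(j)}_{t,i}\|^2 .$$
The inequality $\mathrm{KL}\le\chi^2$, the chain rule and $T\ge Md^2k^2$ now give
$$\mathrm{KL}(\mathbb P_j\|\mathbb P_0)\le k^2\alpha^4MT\;\mathbb E_jN_j\le\tfrac14\,\mathbb E_jN_j .$$

Any two densities $h,h_0$ satisfy $h\le2h_0+2(\sqrt h-\sqrt{h_0})^2$ and $\int(\sqrt h-\sqrt{h_0})^2\le\mathrm{KL}(h\|h_0)$. As $0\le N_j\le1$, it follows that
$$\mathbb E_jN_j\le2\,\mathbb E_0N_j+\tfrac12\,\mathbb E_jN_j .$$
Thus $\mathbb E_jN_j\le4\,\mathbb E_0N_j$, and averaging over $j$ gives $\mathbb EN_J\le4/n\le8k/d$.

By Lemma 3, the average of $\mathbb E\,I(p^J_{t,i})$ over $(t,i)$ is at most $(2\pi^2+8)kT/d\le28kT/d$. Summing (6) and applying Jensen's inequality once more gives
$$\mathbb E\,\mathrm{Reg}\ge\frac{MTk}{4\sqrt{28kT/d}}\ge\frac{M\sqrt{dkT}}{22}.\qquad\blacksquare$$

### 5.4 Bounding Estimation Error and Per-Round Regret

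We now fix an instance and analyze Algorithm 1. One exponential-weights lemma covers both levels of the estimator.

**Lemma 4.** *Let $S$ be a set of tasks, $\mathcal E$ a finite set of experts and $0<\lambda\le1/4$. Before round $t$, each expert $e$ supplies vectors $\theta^e_{t,i}$ in the unit ball, for $i\in S$. Define*
$$Q_t(e)\propto\exp\Big(-\lambda\sum_{s<t}\sum_{i\in S}\big(y_{s,i}-\langle\theta^e_{s,i},x_{s,i}\rangle\big)^2\Big),\qquad \phi_t(e)=\sum_{i\in S}\|\theta^e_{t,i}-\theta_i\|^2_{D_{t,i}} .$$
*For every fixed $e^\circ\in\mathcal E$,*
$$\mathbb E\sum_t\mathbb E_{e\sim Q_t}\min\{1,\lambda\phi_t(e)\}\ \le\ 4\Big(\ln|\mathcal E|+\lambda\,\mathbb E\sum_t\phi_t(e^\circ)\Big).$$

Lemma 4 controls only a truncated error. The median in (5) ensures that this is enough.

**Lemma 5.** *Given the past and the action sets of round $t$, the expectation of $\mathrm{reg}_{t,i}$ is at most*
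$$\frac1T+\frac{d+2}{\gamma}+\mathbb E_{B\sim q_t}\min\big\{2\gamma\|\theta^B_{t,i}-\theta_i\|_{D_{t,i}}^2,\ 8\big\}.$$

### 5.5 Completing the Proof of the Upper Bound

Write $\theta_i=B^\star w_i^\star$, where $B^\star$ has $k$ orthonormal columns and $\|w_i^\star\|\le1$. Rounding to the nets gives $B^\circ\in\mathcal B$ and $w_i^\circ\in\mathcal W$ with $\|B^\circ w_i^\circ-\theta_i\|\le2/T$ for all $i$.

**Within a task.** Apply Lemma 4 with $S=\{i\}$, $\lambda=1/4$ and the experts $B^\circ w$, $w\in\mathcal W$. Here $\phi_t\le4$, so the truncation has no effect. By convexity of the squared norm,
$$\mathbb E\sum_t\|\theta^{B^\circ}_{t,i}-\theta_i\|^2_{D_{t,i}}\le16\,(kL+1/T)\le32kL .$$

**Across tasks.** Apply Lemma 4 to all tasks, with $\lambda=\eta$ and the experts $B\in\mathcal B$. Since $\eta M\le d/4$,
$$\mathbb E\sum_t\mathbb E_{B\sim q_t}\min\{1,\eta\phi_t(B)\}\le4\,(dkL+32\eta MkL)\le36\,dkL .\tag{7}$$

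**Combining the bounds.** For each $B$,
$$\sum_i\min\big\{2\gamma\|\theta^B_{t,i}-\theta_i\|^2_{D_{t,i}},8\big\}\le\min\{2\gamma\phi_t(B),8M\}\le\Big(\frac{2\gamma}\eta+8M\Big)\min\{1,\eta\phi_t(B)\}.$$
Let $U=\sqrt{dkM(M+d)TL}$. Lemma 5, inequality (7) and the choice of $\gamma$ give
$$\mathbb E\,\mathrm{Reg}\le M+\frac{3dMT}\gamma+288\gamma(M+d)kL+288MdkL\le58.8\,U+289\,MdkL .$$
Finally, $\mathrm{Reg}\le2MT$, and $\min\{2MT,289MdkL\}\le\sqrt{578}\,U\le24.1\,U$. Hence $\mathbb E\,\mathrm{Reg}\le83U$. $\blacksquare$

## 6 Conclusion

We proved that the regret bound of Hu et al. (2021) is tight for adaptive action sets at every rank $k\ge2$. For $k\le M$ and $T\ge d^3$, we determined the minimax regret up to absolute constants. In this range, a learner that is told the subspace can use Theorem 2 with $d=k$ and pay $O(k\sqrt{T\ln T})$ per task. Without that knowledge, the cost is larger by a factor of order at least $\sqrt{d/k}$, and additional tasks never remove this factor. Our construction needs a second dimension in which to turn the actions, so it does not determine the rate for $k=1$.

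## Appendix A: Proofs of the Lemmas

**Proof of Lemma 1.** The learner is deterministic, so all actions and action sets are functions of earlier rewards. These functions do not depend on $J$ or on the parameters.

In Environment A, given $J=j$, the joint density of $w_1,\dots,w_M$ and the rewards before round $t$ is therefore
$$\prod_{i=1}^M\Big[\rho_{k,\alpha}(w_i)\prod_{s<t}f\big(y_{s,i}\mid\langle x^{(j)}_{s,i},w_i\rangle\big)\Big].$$
For fixed rewards, this expression factorizes over the $w_i$. In Environment B, the corresponding expression factorizes over groups. This proves (i).

By (i) and (1),
$$\mathbb E\big[\langle\theta_i,x_{t,i}\rangle\mid H_t,J=j\big]=\langle x^{(j)}_{t,i},\bar w^j_{t,i}\rangle=0 .$$
The same computation applies in Environment B, which proves (ii).

The binary likelihood is affine in $w_i$. Hence, for every $y\in\{-1,1\}^M$,
$$\mathbb P\big(y_{t,i}=y_i\text{ for all }i\mid H_t,J=j\big)=\prod_{i=1}^M\frac{1+y_i\langle x^{(j)}_{t,i},\bar w^j_{t,i}\rangle}2=2^{-M}.$$
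The full reward array is thus uniform for every value of $J$. The history is a function of this array, so it is independent of $J$. Finally,
$$\mathbb E\|x^{(J)}_{t,i}\|^2=\frac1n\sum_j\mathbb E\|x^{(j)}_{t,i}\|^2\le\frac{r_t^2}{n}.\qquad\blacksquare$$

**Proof of Lemma 2.** We may assume that $I(p)<\infty$. Fix a unit vector $u$, and put $I_u=\int_{p>0}(\partial_up)^2/p$. The density $h$ of $\langle u,w\rangle$ is $C^1$ with compact support. Since $\nabla p=0$ wherever $p=0$, the Cauchy–Schwarz inequality gives
$$2\sup h\le\int|h'|\le\int|\partial_up|\le\sqrt{I_u}.$$
Thus $\mathbb P(|\langle u,w\rangle|\le s)\le s\sqrt{I_u}$, and
$$\mathbb E|\langle u,w\rangle|\ge\int_0^{1/\sqrt{I_u}}\big(1-s\sqrt{I_u}\big)\,ds=\frac1{2\sqrt{I_u}} .$$

Choose orthonormal vectors $u_1,\dots,u_{m-1}$ in the range of $P$. Then
$$\|Pw\|\ge(m-1)^{-1/2}\sum_\ell|\langle u_\ell,w\rangle|,\qquad\sum_\ell I_{u_\ell}\le I(p).$$
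Convexity of $z\mapsto z^{-1/2}$ gives $\sum_\ell I_{u_\ell}^{-1/2}\ge(m-1)^{3/2}I(p)^{-1/2}$, and the claim follows. $\blacksquare$

**Proof of Lemma 3.** Use the notation $(m,w,p)$ of Section 5.3. In either environment,
$$p(w)\propto\rho_{m,\alpha}(w)\prod_\ell f(y_\ell\mid\langle z_\ell,w\rangle),$$
where $\ell$ lists the relevant observations in time order, with ties broken by task index. The vector $z_\ell$ is the action in Environment B and its block $J$ in Environment A. In particular, $p$ is $C^1$ with compact support.

Because $p$ is the conditional density of the true vector $w$, we have $\mathbb E\,I(p)=\mathbb E\|\nabla\ln p(w)\|^2$. With $\mu_\ell=\langle z_\ell,w\rangle$,
$$\nabla\ln p(w)=\nabla\ln\rho_{m,\alpha}(w)+\sum_\ell z_\ell\,\zeta_\ell,$$
where $\zeta_\ell=y_\ell/(1+y_\ell\mu_\ell)$ for binary rewards and $\zeta_\ell=y_\ell-\mu_\ell$ for Gaussian rewards.

Condition on all parameters, on $J$ if present, and on all earlier rewards. Then $z_\ell$ is fixed and $\zeta_\ell$ has mean zero. Its variance is $1/(1-\mu_\ell^2)\le4/3$ in the binary case and $1$ in the Gaussian case. The terms of the last display are therefore orthogonal in $L^2$. Adding their second moments proves the lemma. $\blacksquare$

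**Proof of Lemma 4.** Let $\Delta_i=\langle\theta^e_{t,i}-\theta_i,x_{t,i}\rangle$, so that $|\Delta_i|\le2$. Put
$$Z_t(e)=\sum_{i\in S}(\Delta_i^2-2\xi_{t,i}\Delta_i).$$
This is the squared loss of expert $e$ in round $t$, minus a term common to all experts. Hence $Q_t(e)=\exp(-\lambda\sum_{s<t}Z_s(e))/W_t$, where $W_t$ is the normalizing sum and $W_1=|\mathcal E|$.

Let $\mathbb E_t$ condition on the past and the current action sets. We average first over the noises, using sub-Gaussianity and $2\lambda^2\le\lambda/2$, and then over the independent actions:
$$\mathbb E_t\,e^{-\lambda Z_t(e)}\le\prod_{i\in S}\mathbb E_t\,e^{-\lambda\Delta_i^2/2}\le\prod_{i\in S}\Big(1-\tfrac38\lambda\,\mathbb E_t\Delta_i^2\Big)\le e^{-3\lambda\phi_t(e)/8}\le1-\tfrac14\min\{1,\lambda\phi_t(e)\}.$$
The second inequality uses $e^{-z}\le1-3z/4$ on $[0,1/2]$. The last uses $1-e^{-3z/8}\ge\frac14\min\{1,z\}$ for $z\ge0$.

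Since $\ln z\le z-1$,
$$\mathbb E_t\ln\frac{W_{t+1}}{W_t}\le-\tfrac14\,\mathbb E_{e\sim Q_t}\min\{1,\lambda\phi_t(e)\}.$$
On the other hand,
$$\mathbb E\ln W_{T+1}\ge-\lambda\,\mathbb E\sum_tZ_t(e^\circ)=-\lambda\,\mathbb E\sum_t\phi_t(e^\circ).$$
Summing the first of these inequalities over $t$ and comparing with the second proves the lemma. $\blacksquare$

**Proof of Lemma 5.** Drop the indices $t,i$. Write $V=D+\gamma^{-2}I_d$, $\delta=\|\hat\theta-\theta\|_D$ and $\epsilon_B=\|\theta^B-\theta\|_D$.

*The design.* First-order optimality in (4), in the direction of the point mass at $x\in\mathcal A'$, gives
$$\langle\hat\theta,x-\bar x_\nu\rangle+\gamma^{-1}\|x\|^2_{V^{-1}}\le\gamma^{-1}\operatorname{tr}(V^{-1}D)\le d/\gamma .$$
Since $\|\theta-\hat\theta\|^2_V\le\delta^2+4\gamma^{-2}$, Young's inequality gives
$$\langle\theta-\hat\theta,x\rangle\le\gamma^{-1}\|x\|^2_{V^{-1}}+\gamma\delta^2/4+1/\gamma .$$
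Jensen's inequality gives
$$\langle\hat\theta-\theta,\bar x_\nu\rangle\le\delta\le\gamma\delta^2/4+1/\gamma .$$
We add these three bounds and also use $\langle\theta,x-\bar x_\nu\rangle\le2$, obtaining
$$\langle\theta,x-\bar x_\nu\rangle\le\frac{d+2}\gamma+\frac\gamma2\min\{\delta^2,4/\gamma\}.\tag{8}$$

*The median.* We claim that, for every $c>0$,
$$\min\{\delta^2,c^2\}\le4\,\mathbb E_{B\sim q}\min\{\epsilon_B^2,c^2\}.\tag{9}$$
Assume that $\delta>0$, since otherwise there is nothing to prove. The vector $\theta$ is feasible in (5), so the triangle inequality gives
$$0\ge\mathbb E_q\big[\|\theta^B-\hat\theta\|_D-\epsilon_B\big]\ge\mathbb E_q\big[|\delta-\epsilon_B|-\epsilon_B\big]=\delta-2\,\mathbb E_q\min\{\epsilon_B,\delta\}.$$
Thus $\mathbb E_q\min\{\epsilon_B/\delta,1\}\ge1/2$. This remains true when $\delta$ is replaced by $\min\{\delta,c\}$. Hence $\min\{\delta,c\}\le2\,\mathbb E_q\min\{\epsilon_B,c\}$. Squaring and applying Jensen's inequality proves (9).

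Substitute (9), with $c^2=4/\gamma$, into (8) and maximize over $x\in\mathcal A'$. Passing from the net to the full action set adds at most $1/T$. $\blacksquare$
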